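\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\Proj}{\mathrm{Proj}}

\begin{document}

\title{The accuracy cost of controlled privacy leakage\\ in overlapping grouped learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In overlapping grouped learning, every group has a trusted master, and information moves between groups only through curious workers. Existing analyses fix an algorithm and bound how its privacy leakage decays with distance. We prescribe the leakage $\epsilon_d$ allowed at each distance $d$ and ask how accurate the workers' models can be, over all interactive protocols. For a string of $M$ groups with $K$ workers per group, we show that the optimal excess risk of convex Lipschitz learning in dimension $v$ is, up to universal constants, $(1+\sum_d\min\{K,K^2d\,\epsilon_d/v\})^{-1/2}$. The squared error can exceed that of a trusted curator by a factor of order $\log M$, and by no more. The gap comes from serving all workers at once, and it vanishes when the string is closed into a ring. It is attained at $\epsilon_d\propto d^{-2}$, where we find the exact leading constant for mean estimation. For a small uniform budget we solve every group structure: the optimal error is given by a nested radical over the tree of cut workers.
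\end{abstract}

\section{Introduction}
Collaborative learning does not always go through a single server. Kiani, Boenisch, and Draper~\cite{kiani} study workers who form overlapping groups, each with its own trusted master. Their algorithm, differentially private overlapping grouped learning (DP-OGL), comes with a bound on what each worker leaks to each other honest-but-curious (HbC) worker. The bound improves with the distance between the two.

In that analysis, the leakage at each distance is a by-product of the algorithm. An institution would more naturally fix it in advance, allowing much for its partners, less for their partners, and very little for strangers. \emph{How well can all workers learn under such a policy?} Three features separate this question from private learning with a curator.
\begin{itemize}
\item \textbf{Relays are observers:} A worker who links two groups sees whatever passes between them, including the information meant for everyone beyond it.
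\item \textbf{Privacy forces personalization:} Each worker may draw more on nearby data than on distant data. The best models therefore differ even when all data are identically distributed.
\item \textbf{Information must be discarded:} What a message reveals about a sample has to shrink as the message travels, while new samples enter it at full strength.
\end{itemize}

\subsection{Background}
Network differential privacy (DP) was introduced in~\cite{cyffers22}, which includes an accurate summation protocol for rings. Its pairwise version is due to~\cite{muffliato}. The sharpest pairwise analyses that we know use matrix factorization~\cite{bellet25} and Toeplitz symbols~\cite{koskela}. Like~\cite{kiani}, these account for given algorithms or optimize within a family, and the lower bounds of~\cite{koskela} concern the leakage of gossip averaging. In~\cite{saha}, the weights of a two-stage linear scheme are optimized under peer-to-peer constraints.

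Distance-dependent policies appear in Koufogiannis and Pappas~\cite{koufogiannis}. They diffuse one user's record through a network so that the accuracy at each recipient depends only on that recipient's budget. Records are noised separately, so the gain from pooling them under common noise does not arise. Ghazi \emph{et al.}~\cite{ghazi} give upper and lower bounds for aggregation when a graph specifies who trusts whom. In their model the graph does not limit communication, and all untrusted parties collude.

Optimal rates with a curator and unequal budgets are studied in~\cite{fallah,chaudhuri}. Fisher information gives lower bounds for local and federated DP~\cite{barnes,cai}, where each party has one budget against the outside. To our knowledge, the optimal accuracy under a distance-dependent policy with curious relays has not been determined, even on a line.

\subsection{Contributions}
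We determine the minimax risk on strings for every nonincreasing leakage profile (Theorem~\ref{thm:string}). When privacy noise dominates, the risk is governed by the first moment $\sum_d d\,\epsilon_d$. A curator achieves $(\sum_d\sqrt{\epsilon_d})^2$ in its place. We show that the largest ratio between the two errors is $\Theta(\log M)$ for mean estimation, and we find the exact asymptotic error for a profile that attains it (Theorem~\ref{thm:price}). For a small uniform budget, we give the optimal error on every group structure (Theorem~\ref{thm:uniform}). Our algorithm for strings can improve on DP-OGL, calibrated as in~\cite{kiani}, by a factor of order $\sqrt M$ in excess risk.

The central step of the converse decomposes the Fisher information at each relay according to where it is later discarded. Hardy's inequality then bounds what each discarded piece was worth to all the workers who saw it. We also use several known ideas: the van Trees inequality~\cite{gill}, the conditional independence of inputs given a transcript (see~\cite{mcgregor} for its use in DP), secret sharing over disjoint paths~\cite{dolev}, noisy running sums~\cite{cyffers22}, dyadic blocks~\cite{dwork10}, and the stability of nonsmooth gradient descent~\cite{bassily}.

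Sec.~\ref{sec:setting} formulates the problem, and Sec.~\ref{sec:alg} describes two algorithms. Sec.~\ref{sec:analysis} states the results and illustrates them. Sec.~\ref{sec:disc} makes the comparison with DP-OGL, and Sec.~\ref{sec:concl} lists open questions. The theorems and lemmas are proved in the appendices.

\section{Problem Setting}\label{sec:setting}
We keep the trust model of~\cite{kiani} and allow arbitrary protocols.

\subsection{System Design and Learning Tasks}
There are $N$ workers and $M$ groups, each with a master and at least two workers. The graph $G$ joins each master to the workers of its group and is assumed connected. Its edges are confidential links. A \emph{protocol} is a finite schedule of messages along these edges. Each message is a measurable function of the sender's data, private coins, and previously received messages. Coins are independent across parties. Samples and messages take values in standard Borel spaces.

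Worker $n$ holds a sample $x_n$, and the samples are i.i.d.\ from an unknown distribution $p$. Worker $i$ computes a model $\phi_i$ from its \emph{view} $V_i$, which consists of its sample, its coins, and its messages. Let $\Phi$ be the Euclidean unit ball of $\mathbb{R}^v$. We consider two tasks.

\textbf{Convex learning:} A known loss $\loss(\cdot;x)$ is convex on $\Phi$ and has at each point a subgradient $\nabla\loss(\phi;x)$ of norm at most one. With $\bar\loss=\E_{x\sim p}\loss(\cdot;x)$ and $\phi_i\in\Phi$, let
\[
\risk_i:=\sup_p\Big(\E\bar\loss(\phi_i)-\min_{\Phi}\bar\loss\Big).
\]

\textbf{Mean estimation:} Samples lie in $\Phi$ and have mean $\mu$. Let $\mse_i:=\sup_p\E\|\phi_i-\mu\|^2$.

The output $\phi_i=0$ has error at most one in both tasks.

\subsection{Threat Model and Leakage Policies}
Masters are trusted. Workers are HbC and do not collude. As in~\cite{kiani}, $\calD\stackrel{n}{\equiv}\calD'$ means that two data pools agree except that the sample of worker $n$ is missing from one of them. A worker without a sample still relays messages. In our algorithms it contributes the zero vector.

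\begin{definition}[Policy]
A policy is an array of numbers $\epsilon_{n,i}\in[0,\infty]$ with $\epsilon_{i,i}=\infty$. A protocol \emph{obeys} it if, for all $n\ne i$, all $\calD\stackrel{n}{\equiv}\calD'$, and all $\alpha>1$, the R\'enyi divergence satisfies
\begin{equation}\label{eq:policy}
R_\alpha\big(P_{V_i(\calD)}\,\|\,P_{V_i(\calD')}\big)\le\alpha\,\epsilon_{n,i}.
\end{equation}
\end{definition}

This is pairwise zero-concentrated DP~\cite{bun}. Our lower bounds use only the resulting bound $\epsilon_{n,i}$ on the Kullback--Leibler (KL) divergence. They therefore also hold if $R_\alpha\le\epsilon_{n,i}$ is required at just one order $\alpha>1$.

\begin{definition}[String and profile]
For $M\ge2$ and $K\ge1$, the $(M,K)$-string has workers $0,\ldots,KM$, and group $m$ consists of workers $K(m-1),\ldots,Km$. The distance between workers $n<i$ is $d(n,i)=d(i,n):=\lceil i/K\rceil-\lfloor n/K\rfloor$, the number of groups needed to join them. A \emph{profile} $\epsilon_1\ge\cdots\ge\epsilon_M\geq 0$ defines the policy $\epsilon_{n,i}=\epsilon_{d(n,i)}$. We write
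\[
\beta_d:=2K^2\epsilon_d/v,\qquad S_m:=\{K(m-1),\ldots,Km-1\}.
\]
\end{definition}

This is the string of~\cite{kiani} with equal group sizes and one worker in each overlap. The choice $\epsilon_1=\infty$ gives the second threat model of~\cite{kiani}, in which the members of a group trust each other.

\subsection{Clusters and Branches}
A worker $w$ is a \emph{cut worker} if $G-w$ is disconnected. Two masters are in the same \emph{cluster} if they are connected in $G-w$ for every worker $w$. Merging each cluster into one vertex turns $G$ into a tree, and each cluster can act as a single trusted party (Lem.~\ref{lem:tree} in App.~\ref{app:prelim}).

\begin{definition}[Branch]
A \emph{branch} at worker $w$ is a component of $G-w$, and $w$ is its \emph{gate}. Its \emph{head} is the unique cluster in it that is adjacent to $w$. The workers other than $w$ that are adjacent to the head are its \emph{direct} workers. Its \emph{children} are the branches at direct workers that do not contain the head.
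\end{definition}

We also write $B$ for the set of workers in a branch $B$. This set is the disjoint union of the direct workers and the children. If $B$ has $p_B$ direct workers, we define its effective size, and the effective size seen by worker $i$, by
\begin{equation}\label{eq:radical}
\nu_B:=p_B+\sqrt{\sum_{B'\text{ child of }B}\nu_{B'}^2},\qquad
\nu_i:=\sqrt{\sum_{B\text{ at }i}\nu_B^2}.
\end{equation}

\section{Algorithm Design}\label{sec:alg}
Sec.~\ref{sec:split} introduces DP-Split, for strings with any profile. Sec.~\ref{sec:relay} introduces DP-Relay, for any structure with a uniform policy.

\subsection{DP-Split}\label{sec:split}
All groups begin by training one model. The string then splits in half, each half continues from that model, and so on down to single groups. Alg.~\ref{alg:split} gives the details.

\textbf{Blocks:} Let $L=\lceil\log_2M\rceil$. The only block of level $L$ is the whole string. The blocks of level $k-1$ are obtained by cutting each block of level $k$ into two intervals of groups, as evenly as possible. A block with one group is carried over unchanged. By induction, a block $A$ of level $k$ has $2^{k-1}\le|A|\le2^k$ groups.

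\textbf{Budgets:} Replace $\epsilon_d$ by $\min\{\epsilon_d,v/K\}$, so that all budgets are finite. Put $e_k=\epsilon_{\min\{2^k,M\}}$ for $0\le k\le L$, and $e_{L+1}=0$. Level $k$ receives the budget $b_k=e_k-e_{k+1}$. Define
\begin{equation}\label{eq:levels}
\Lambda_k=\min\Big\{K2^k,\frac{K^24^kb_k}{v}\Big\},\qquad \bar\Lambda=\sum_{k=0}^L\Lambda_k,
\end{equation}
and set $\tau_k=\Lambda_k/\sqrt{\bar\Lambda}$ and $T=\lceil\bar\Lambda^2\rceil$. A level with $b_k=0$ makes no updates.

\begin{algorithm}[t]
\caption{DP-Split}\label{alg:split}
\begin{algorithmic}[1]
\For{$k=L,\ldots,0$ and each block $A$ of level $k$}
\State $\theta\gets$ last model of the parent block ($0$ if $k=L$)
\For{$T$ steps}
\State Master $\min A$ draws $g\sim\Nor(0,\frac{T}{2b_k}\Id)$
\For{$m\in A$, from left to right}
\State Master $m$ adds $\sum_{n\in S_m}\nabla\loss(\theta;x_n)$ to $g$
\State Worker $Km$ relays $g$ if $m<\max A$
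\EndFor
\State Master $\max A$ adds fresh $\Nor(0,\frac{T}{2b_k}\Id)$ to $g$
\State Send $g$ to all masters and workers of $A$
\State $\theta\gets\Proj_\Phi\big(\theta-\frac{\tau_k}{TK|A|}\,g\big)$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Personalized models:} A worker picks one of its groups and considers the blocks $A_L\supseteq\cdots\supseteq A_0$ that contain it. It averages the models at which these blocks computed gradients, with weights proportional to $\tau_k$ at level $k$. For mean estimation, we take $T=1$ and use $x_n$ in place of the gradient. The worker then averages the vectors $g/(K|A_k|)$ with the same weights.

\subsection{DP-Relay}\label{sec:relay}
Let $\epsilon_{n,i}=\epsilon$ for all $n\neq i$, and put $\kappa=2\epsilon/v$. Suppose that each worker has a vector $g_n\in\Phi$. The head of a branch $B$ sends its gate the message
\begin{equation}\label{eq:relay}
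W_B=\sqrt\kappa\sum_{n\text{ direct}}g_n+\frac{\sum_{B'}\nu_{B'}W_{B'}}{\sqrt{\sum_{B'}\nu_{B'}^2}},
\end{equation}
where $B'$ ranges over the children of $B$, whose gates forward $W_{B'}$. If there are no children, the second term is replaced by fresh $\Nor(0,(T/v)\Id)$ noise.

\textbf{Mean estimation:} Take $T=1$ and $g_n=x_n$, and compute (\ref{eq:relay}) for all branches. Worker $i$ outputs $(x_i+\sqrt\kappa\sum_{B\text{ at }i}\nu_BW_B)/(1+\kappa\nu_i^2)$.

\textbf{Convex learning:} Choose a worker $r$ that maximizes $\nu_r$, let $T=\lceil36\kappa^2\nu_r^4\rceil$, and start from $\theta=0$. In each of $T$ steps, compute (\ref{eq:relay}) with $g_n=\nabla\loss(\theta;x_n)$, only for the branches that do not contain $r$. Worker $r$ adds fresh $\Nor(0,(T/v)\Id)$ noise to $\sum_{B\text{ at }r}\nu_BW_B/\nu_r$ and sends the result $g$ to everyone. The model becomes $\Proj_\Phi(\theta-g/T)$. All workers output the average of the models at which gradients were computed.

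\section{Accuracy Analysis}\label{sec:analysis}
We first give the constraints that every protocol must satisfy. We then treat strings, the comparison with a curator, and general structures.

\subsection{Information Along Branches}
For a matrix $J$, let $J[U]$ be its principal submatrix on the set $U$. We call a family of symmetric matrices $J_B\in\mathbb{R}^{B\times B}$, one for each branch, \emph{admissible} if
\begin{align}
&0\preceq J_B\preceq\Id,\label{eq:c1}\\
&J_B(n,n)\le2\epsilon_{n,w}/v,\quad\text{where $w$ is the gate of $B$},\label{eq:c2}\\
&J_B\Big[\bigcup_{B'}B'\Big]\preceq\bigoplus_{B'}J_{B'},\quad\text{over the children $B'$ of $B$}.\label{eq:c3}
\end{align}
The information of worker $i$ is $\calI_i:=1+\sum_{B\text{ at }i}\one^\top J_B\one$. The following lemma is proved in App.~\ref{app:info}.

\begin{lem}\label{lem:info}
Consider a protocol for samples in $\Phi$ that obeys the policy, and let $\lambda\in(0,1)$. There is an admissible family such that, for every worker $i$ and every estimator $\hat\mu(V_i)$,
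\begin{equation}\label{eq:vt}
\sup_{p:\,\|\mu\|\le\lambda}\E\|\hat\mu-\mu\|^2\ge\frac{(1-\lambda^2)^2}{\calI_i+\pi^2/\lambda^2}.
\end{equation}
Consequently, let $\Theta\ge1$, and suppose that the average of $\calI_i$ over some fixed set of workers is at most $30\Theta$ for every admissible family. Then every protocol that obeys the policy has average $\mse_i$ at least $1/(124\Theta)$ on that set. For a loss that depends only on $\Theta$, every such protocol has average $\risk_i$ at least $1/(248\sqrt\Theta)$ on that set.
\end{lem}

\subsection{The First-Moment Law for Strings}
On a string, the constraints (\ref{eq:c3}) form a chain. The next lemma, proved in App.~\ref{app:hardy}, uses the whole chain at once.

\begin{lem}\label{lem:hardy}
On the $(M,K)$-string, every admissible family and every $D\in\{0,\ldots,M\}$ satisfy
\begin{multline*}
\frac1N\sum_i\calI_i\le1+\bigg(\sqrt{\min\{K,\beta_1\}}+\sqrt{2KD}\\
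+4\sqrt{\textstyle\sum_{d>D}d\beta_d}\bigg)^2.
\end{multline*}
\end{lem}

With the right $D$, DP-Split matches this bound. The resulting theorem is proved in App.~\ref{app:string}.

\begin{theorem}\label{thm:string}
For the $(M,K)$-string with any profile, let
\begin{equation}\label{eq:Lambda}
\Lambda:=1+\sum_{d=1}^M\min\Big\{K,\ \frac{2K^2d\,\epsilon_d}{v}\Big\}.
\end{equation}

(a) Every protocol that obeys the policy has $\frac1N\sum_i\mse_i\ge1/(124\Lambda)$. There is a loss for which every such protocol has $\frac1N\sum_i\risk_i\ge1/(248\sqrt\Lambda)$.

(b) If $\Lambda\ge2$, DP-Split obeys the policy and achieves $\mse_i\le256/\Lambda$ and $\risk_i\le120/\sqrt\Lambda$ for every worker and every loss. If $\Lambda<2$, the output $0$ meets these bounds.
\end{theorem}

Two remarks help to interpret (\ref{eq:Lambda}). First, $\Lambda$ is an effective sample size. A group at distance $d$ that noised its own sum would be worth about $\min\{K,\beta_d\}$ samples. Its true worth is $\min\{K,d\beta_d\}$, because it can share its noise with about $d$ other groups. Part (a) says that no protocol benefits from wider sharing. Second, the lower bound concerns the average worker and the upper bound concerns the worst worker, so the two criteria have the same rate.

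\subsection{The Price of Relaying}
For any structure and policy, define the curator's benchmark
\[
\Gamma_i:=\max\Big\{\|a\|_1^2:\ \|a\|_2\le1,\ 0\le a_n\le\sqrt{2\epsilon_{n,i}/v}\ \ \forall n\Big\}.
\]
Part (a) of the next theorem justifies this name. It is the analogue of the curator rates in~\cite{fallah,chaudhuri} and serves as the baseline for (b) and (c). The proof is in App.~\ref{app:price}.

\begin{theorem}\label{thm:price}
(a) On any structure, every protocol that obeys the policy has $\mse_i\ge1/(124\Gamma_i)$ and, for a suitable loss, $\risk_i\ge1/(248\sqrt{\Gamma_i})$. If there is no cut worker, then $\mse_i\le2/\Gamma_i$ and $\risk_i\le4/\sqrt{\Gamma_i}$ are achievable for all $i$ at once.

(b) On the $(M,K)$-string with any profile, $\mse_i\le3/\Gamma_i$ is achievable for any one prescribed worker. Moreover, $\Gamma_i\le16(\lceil\log_2M\rceil+2)\Lambda$ for all $i$.

(c) Fix $\gamma\in(0,1/4]$ and let $\beta_d=\gamma/d^2$ on the string. Then $\Gamma_i\ge\gamma\ln^2(M/2)$ for all $i$. Yet the infimum over protocols that obey the policy satisfies
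\begin{equation}\label{eq:sharp}
\inf\ \frac1N\sum_i\mse_i=\frac{1+o(1)}{16\gamma\ln M}
\end{equation}
as $M\to\infty$, uniformly in $K$ and $v$.
\end{theorem}

Three consequences follow. First, the worst-case price of relaying on a string is $\Theta(\log M)$ in squared error and $\Theta(\sqrt{\log M})$ in excess risk. Second, this price reflects a conflict among workers. In (c), each worker can reach squared error $O(1/\ln^2M)$ in some protocol. By Lem.~\ref{lem:info} with $\lambda=1/2$, Lem.~\ref{lem:hardy}, and Markov's inequality, no protocol brings more than an $O(1/\ln M)$ fraction of them to that level. Third, adding worker $0$ to group $M$ closes the ring and leaves no cut worker. Under the same policy, all workers then reach $O(1/\ln^2M)$ together.

\subsection{Arbitrary Structures with a Uniform Policy}
Under a uniform policy, the loss comes from branching. We consider $\kappa\le1/N$, the range in which privacy noise dominates sampling noise even for a curator. The proof is in App.~\ref{app:uniform}.

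\begin{theorem}\label{thm:uniform}
On any structure, let $\epsilon_{n,i}=\epsilon$ for $n\ne i$, and suppose that $\kappa=2\epsilon/v\le1/N$. Put $\Xi_i=1+\kappa\nu_i^2$, with $\nu_i$ from (\ref{eq:radical}). The optimal squared error of worker $i$, and its optimal excess risk for the worst loss, satisfy
\begin{gather*}
\frac{1-12\,\Xi_i^{-1/2}}{\Xi_i}\le\mse_i\le\frac{1+N\kappa}{\Xi_i},\\
\frac1{248\sqrt{\Xi_i}}\le\risk_i\le\frac6{\sqrt{\Xi_i}}.
\end{gather*}
For each task, one protocol attains the upper bounds for all workers.
\end{theorem}

In particular, the optimal squared error is $(1+o(1))\,v/(2\epsilon\nu_i^2)$ whenever $N\kappa\to0$ and $\kappa\nu_i^2\to\infty$. Effective sizes add along a path and add in quadrature where branches meet.

\subsection{Illustrative Examples}
\begin{example}[Degradation profiles]
If leakage degrades geometrically, so that $\beta_d=\beta_1q^{d-1}$ with $q<1$, then $\Lambda\le1+\beta_1/(1-q)^2$ however long the string is. Now let $\beta_d=\gamma d^{-s}$ with $s\geq 0$, and suppose that $d\beta_d\le K$ for all $d$. Then $\Lambda-1$ has order $\gamma M^{2-s}$, $\gamma\ln M$, or $\gamma$ according as $s<2$, $s=2$, or $s>2$. Among power laws, the inverse square is the fastest degradation under which error vanishes as groups are added.
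\end{example}

\begin{example}[Structures]
Without cut workers, $\nu_i=N-1$. On the string, worker $Kj$ has $\nu_{Kj}=K\sqrt{j^2+(M-j)^2}$. In the asymptotic regime above, the middle worker thus has twice the squared error of an end worker. If $M$ groups share one worker and have $K$ further workers each, the shared worker has $\nu_i=K\sqrt M$.
\end{example}

\section{Discussion}\label{sec:disc}
\subsection{DP-Split and DP-OGL}
DP-OGL adds noise in every group, whereas DP-Split adds it twice per block. To see the effect, take $K\ge M$ and $\beta_d=1$ for all $d$. Then $\Lambda\ge M^2/2$, and DP-Split has risk $O(1/M)$.

Now run DP-OGL with full participation for $t$ updates. Both privacy theorems of~\cite{kiani} charge at least $\alpha/(2\sigma_m^2)$ per update against an observer in the target's group $m$, where $\sigma_m$ is the noise multiplier. Calibration by either theorem therefore gives $t/(2\sigma_m^2)\le\epsilon_1$.

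We can simulate this run on another structure, in which a new worker $w$ belongs to every group and relays all models. Group $m$ keeps its $K-1$ interior workers. Workers $0,K,\ldots,KM$ form one extra group and hand their samples to $w$, who acts for them. By composition, the simulation obeys the policy with $\epsilon_{n,w}=\epsilon_1$ for interior workers $n$ and all other entries infinite. Constraints (\ref{eq:c1}) and (\ref{eq:c2}) give $\calI_w\le1+(M+1)+M\beta_1\le30M$. The personalized models of DP-OGL are averages of group models, so $w$ can compute them. By Lem.~\ref{lem:info}, for some loss each of them has risk at least $1/(248\sqrt M)$.

\subsection{Scope of the Model}
Our lower bounds apply to any model of heterogeneous data that includes the i.i.d.\ case. Our accuracy guarantees assume a common distribution, although the privacy guarantees do not. Privacy here is information-theoretic, as in~\cite{kiani}. With secret keys shared in advance, or with computationally bounded workers and key agreement, the masters could emulate a curator on any structure.

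\section{Conclusion and Future Work}\label{sec:concl}
We determined what a prescribed pattern of leakage costs in accuracy, over all protocols, in two settings. On strings, the cost is set by the first moment of the leakage profile. On general structures with a small uniform budget, it is set by a nested radical. We have not determined the optimal risk when branching is combined with a nonconstant profile. Colluding workers, and data distributions that drift along the string, are two further directions.

\appendix

\subsection{Preliminaries}\label{app:prelim}
Say that a release has \emph{cost} $c$ if its R\'enyi divergence between the two data pools is at most $\alpha c$ for all $\alpha>1$. A Gaussian release with covariance $\sigma^2\Id$ whose mean moves by at most $\Delta$ has cost $\Delta^2/(2\sigma^2)$. Costs add under adaptive composition and do not increase under post-processing~\cite{bun,mironov}. We also use the dual form of Hardy's inequality~\cite[Thm.~331]{hlp}: for $q_r\ge0$,
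\begin{equation}\label{eq:hardy}
\sum_{t\ge1}\Big(\sum_{r\ge t}q_r\Big)^2\le4\sum_{r\ge1}r^2q_r^2.
\end{equation}
For $J\succeq0$, the map $a\mapsto\sqrt{a^\top Ja}$ is a seminorm, and we use its triangle inequality freely.

\begin{lem}\label{lem:tree}
Merging each cluster into one vertex, and identifying parallel edges, turns $G$ into a tree. Masters in one cluster can exchange messages in such a way that each worker sees only independent uniform variables.
\end{lem}

\textit{Proof:} A cycle in the merged graph contains at least two clusters. After the deletion of any one worker, each cluster is still within one component, and the cycle has lost at most one vertex. Its clusters thus remain connected to each other, so they are equal, a contradiction.

For the second claim, give each worker capacity one and each master infinite capacity. No single worker separates two masters of a cluster. By the integral max-flow min-cut theorem, they are joined by two paths with no common worker. Encode the message as $y\in[0,1)$ and draw a fresh uniform $u\in[0,1)$. Send $u$ along one path and $y+u \bmod 1$ along the other. $\blacksquare$

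The next lemma is a weighted form of the stability argument in~\cite{bassily}.

\begin{lem}\label{lem:gd}
Starting from $\theta=0$, run finitely many phases of $T$ steps each. Phase $k$ has fixed weights $a_k\in[0,\infty)^N$ and uses the update
\[
\theta\gets\Proj_\Phi\Big(\theta-\frac1T\Big(\sum_na_{k,n}\nabla\loss(\theta;x_n)+\zeta\Big)\Big),
\]
with fresh $\zeta\sim\Nor(0,Ts_k^2\Id)$. Let $a=\sum_ka_k\ne0$. Average the models at which gradients were computed, with weights proportional to $\|a_k\|_1$. The result has excess risk at most
\[
\frac{1+v\sum_ks_k^2+4\|a\|_2^2}{2\|a\|_1}+\frac{3\|a\|_1}{\sqrt T}.
\]
\end{lem}

\textit{Proof:} For a step $t$ of phase $k$, put $w_t=a_k/T$ and $\eta_t=\|w_t\|_1$. Then $\sum_tw_t=a$ and $\sum_t\eta_t^2\le\|a\|_1^2/T$. Let $\theta^*$ minimize $\bar\loss$. Expanding $\|\theta_{t+1}-\theta^*\|^2$, using convexity, and telescoping gives
\begin{multline}\label{eq:regret}
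2\sum_{t,n}w_{t,n}\big(\E\loss(\theta_t;x_n)-\bar\loss(\theta^*)\big)\\
\le1+\|a\|_1^2/T+v\sum_ks_k^2.
\end{multline}
Fix $n$. Let $\theta_t'$ be the run with the same noise and with $x_n$ replaced by an independent copy, and let $\delta_t=\|\theta_t-\theta_t'\|$. Subgradients of the unchanged losses are monotone, so
\[
\delta_{t+1}^2\le\delta_t^2+4w_{t,n}\delta_t+4\eta_t^2\le(\delta_t+2w_{t,n})^2+4\eta_t^2.
\]
By induction, $\delta_t\le2\sum_{t'<t}w_{t',n}+2(\sum_{t'<t}\eta_{t'}^2)^{1/2}$. Now $\theta_t'$ has the law of $\theta_t$ and is independent of $x_n$, and the loss is $1$-Lipschitz. Hence
\[
\E\bar\loss(\theta_t)\le\E\loss(\theta_t;x_n)+2\sum_{t'}w_{t',n}+2\|a\|_1/\sqrt T.
\]
Multiply by $w_{t,n}$ and sum over $t$ and $n$. The last two terms contribute $2\|a\|_2^2+2\|a\|_1^2/\sqrt T$. Combine this with (\ref{eq:regret}), divide by $\|a\|_1$, and apply Jensen's inequality. $\blacksquare$

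\subsection{Proof of Lem.~\ref{lem:info}}\label{app:info}
Let $\omega\in\mathbb{R}^v$ have i.i.d.\ coordinates with density $q(t)=\lambda^{-1}\cos^2(\pi t/(2\lambda))$ on $[-\lambda,\lambda]$. This density has Fisher information $\pi^2/\lambda^2$. Given $\omega$, let $\xi_{n,c}\in\{\pm1\}$ be independent with mean $\omega_c$. Put
\[
x_n=\xi_n/\sqrt v,\quad\mu=\omega/\sqrt v,\quad s_n=x_n-\mu.
\]
Then $\|x_n\|=1$ and $\|\mu\|\le\lambda$. In the Hilbert space with inner product $\E\langle\cdot,\cdot\rangle$, the $s_n$ are orthogonal and have norm at most one. Define $u_{n,i}=\E[s_n\mid V_i,\omega]$. For a branch $B$ with gate $w$, let $J_B$ be the Gram matrix of $(u_{n,w})_{n\in B}$. Conditional expectation is a contraction, so (\ref{eq:c1}) holds.

\textbf{Privacy:} By Pinsker's inequality and the conditional independence of the signs,
\begin{align*}
\E\|u_{n,w}\|^2&\le\frac2v\sum_cI(\xi_{n,c};V_w\mid\omega)\le\frac2vI(\xi_n;V_w\mid\omega)\\
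&\le\frac2vI(\xi_n;V_w\mid\omega,\xi_{-n}).
\end{align*}
The last mutual information is at most the average KL divergence from the law of the view given all samples to its law with $x_n$ removed. Letting $\alpha\downarrow1$ in (\ref{eq:policy}) bounds this by $\epsilon_{n,w}$, which proves (\ref{eq:c2}).

\textbf{Separation:} Let $U$ collect the samples and coins of the parties in $B$, and let $U'$ collect those of all other parties. Let $Z$ be the messages between $B$ and its gate $w$. Given $\omega$, the variables $U$ and $U'$ are independent. Each message in $Z$ is a function of the earlier ones and of just one of $U$ and $U'$. Conditioning on such a message preserves independence. Hence $U$ and $U'$ are independent given $(\omega,Z)$.

Put $\calF_B=\sigma(\omega,U',Z)$. The view of every worker outside $B$ is $\calF_B$-measurable, and $\sigma(\omega,Z)\subseteq\sigma(\omega,V_w)\subseteq\calF_B$. For $n\in B$ and $i\notin B$, it follows that
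\begin{equation}\label{eq:sep}
u_{n,w}=\E[s_n\mid\calF_B],\qquad u_{n,i}=\E[u_{n,w}\mid V_i,\omega].
\end{equation}

Let $B'$ and $B''$ be distinct branches, with gates $w'$ and $w''$, that have the same gate or are children of the same branch. Each of them, together with its gate, lies outside the other. For $n'\in B'$ and $n''\in B''$, two applications of (\ref{eq:sep}) give
\begin{equation}\label{eq:orth}
\E\langle u_{n',w'},u_{n'',w''}\rangle=\E\langle s_{n'},u_{n'',w''}\rangle=\E\langle s_{n'},s_{n''}\rangle=0.
\end{equation}
Thus the vectors $u_{n,w'}$, for $n$ in a child $B'$ of $B$ with gate $w'$, have Gram matrix $\bigoplus J_{B'}$. By (\ref{eq:sep}), the contraction $\E[\,\cdot\mid V_w,\omega]$ maps them to the $u_{n,w}$. This proves (\ref{eq:c3}). Also $u_{i,i}=s_i$, which is orthogonal to $u_{n,i}$ for $n\ne i$. Together with (\ref{eq:orth}), this gives $\E\|\sum_nu_{n,i}\|^2\le\calI_i$.

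\textbf{The van Trees step:} We may assume that $\hat\mu\in\Phi$. Let $\psi_c=q'(\omega_c)/(\sqrt v\,q(\omega_c))$ and $H=\mathrm{diag}((1-\omega_c^2)^{-1})$. The gradient in $\omega$ of the joint log-density of $(\omega,\xi)$ is $\sqrt v(\psi+H\sum_ns_n)$. Integration by parts in each $\omega_c$ gives
\[
1=\E\Big\langle\hat\mu-\mu,\ \psi+H\sum_ns_n\Big\rangle.
\]
Conditioning on $(V_i,\omega)$ replaces $s_n$ by $u_{n,i}$. Since $\E[u_{n,i}\mid\omega]=0$, the vectors $\psi$ and $H\sum_nu_{n,i}$ are orthogonal. By the Cauchy--Schwarz inequality,
\[
1\le\E\|\hat\mu-\mu\|^2\Big(\frac{\pi^2}{\lambda^2}+\frac{\calI_i}{(1-\lambda^2)^2}\Big),
\]
which implies (\ref{eq:vt}).

\textbf{The consequence:} Take $\lambda=1/(2\sqrt\Theta)$. By Jensen's inequality, the average of the right side of (\ref{eq:vt}) is at least $(9/16)/((30+4\pi^2)\Theta)\ge1/(124\Theta)$. For convex learning, use $\loss(\phi;x)=\frac\lambda4\|\phi\|^2-\frac12\langle\phi,x\rangle$, whose gradient has norm at most one on $\Phi$. When $\|\mu\|\le\lambda$, the excess risk of $\phi$ is $\|\lambda\phi-\mu\|^2/(4\lambda)$. Apply (\ref{eq:vt}) to $\hat\mu=\lambda\phi_i$. $\blacksquare$

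\subsection{Proof of Lem.~\ref{lem:hardy}}\label{app:hardy}
For $1\le j\le M$, the set $P_j=S_1\cup\cdots\cup S_j$ is the left branch at worker $Kj$. Write $J_j=J_{P_j}$ and $\ell_j=\one^\top J_j\one$. The only child of $P_{k+1}$ is $P_k$. By (\ref{eq:c1}) and (\ref{eq:c3}), the matrices
\[
Q_k=J_k-J_{k+1}[P_k]\quad(k<M),\qquad Q_M=J_M
\]
are positive semidefinite. The matrix $Q_k$ is the information that reaches worker $Kk$ and goes no further. Telescoping gives $J_j=\sum_{k\ge j}Q_k[P_j]$.

For $m\le k$, let $q_{k,m}=(\one_{S_m}^\top Q_k\one_{S_m})^{1/2}$. The $K$ workers of $S_m$ are at distance $j-m+1$ from worker $Kj$. Thus (\ref{eq:c2}) gives
\begin{equation}\label{eq:tail}
\sum_{k\ge j}q_{k,m}^2=\one_{S_m}^\top J_j\one_{S_m}\le\beta_{j-m+1}\qquad(m\le j).
\end{equation}

Let $F_j=\one^\top J_j[P_{j-D}]\one$ for $j>D$, and $F_j=0$ otherwise. By the triangle inequality, $F_j\le\sum_{k\ge j}(\sum_{m\le j-D}q_{k,m})^2$. Sum this over $j$. For fixed $k$, substitute $r=k-D-m+1$ and $t=k-j+1$. The condition $m\le j-D$ becomes $r\ge t$, so (\ref{eq:hardy}) yields
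\begin{align*}
\sum_jF_j&\le4\sum_m\sum_{k\ge m+D}(k-D-m+1)^2q_{k,m}^2\\
&=4\sum_m\sum_{h\ge1}(2h-1)\sum_{k\ge m+D+h-1}q_{k,m}^2\\
&\le4M\sum_{h=1}^{M-D}(2h-1)\beta_{D+h}\ \le\ 8M\Sigma,
\end{align*}
where $\Sigma=\sum_{d>D}d\beta_d$. The second line uses $r^2=\sum_{h\le r}(2h-1)$, and the third uses (\ref{eq:tail}).

At most $KD$ workers of $P_j$ are not counted in $F_j$. By (\ref{eq:c1}), $\sqrt{\ell_j}\le\sqrt{KD}+\sqrt{F_j}$. Minkowski's inequality gives
\[
\frac1M\sum_j\ell_j\le\big(\sqrt{KD}+\sqrt{8\Sigma}\big)^2.
\]
By symmetry, the same holds for the quantities $\ell_j'$ of the right branches at workers $Kj$, $0\le j<M$. Put $\ell_0=\ell'_M=0$.

For $i=Kj$, set $y_i=\ell_j+\ell'_j$, so that $\calI_i=1+y_i$. For an interior worker $i$ of group $m$, set $y_i=\ell_{m-1}+\ell'_m$. Such a worker has one branch, with $K$ direct workers at distance one. The children of that branch are the left branch at $K(m-1)$ and the right branch at $Km$, where these exist. In both cases, (\ref{eq:c1})--(\ref{eq:c3}) give
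\[
\sqrt{\calI_i-1}\le\sqrt{\min\{K,\beta_1\}}+\sqrt{y_i}.
\]
Each $\ell_j$ and each $\ell'_j$ occurs in at most $K$ of the $y_i$, and $N>KM$. Hence $\frac1N\sum_iy_i\le2(\sqrt{KD}+\sqrt{8\Sigma})^2$. A second use of Minkowski's inequality finishes the proof. $\blacksquare$

\subsection{Proof of Thm.~\ref{thm:string}}\label{app:string}
\subsubsection{Lower bound}
Let $D$ be the largest $d$ with $d\beta_d\ge K$, or $0$ if there is none. For $d\le D$, monotonicity gives $\min\{K,d\beta_d\}\ge Kd/D$. Hence $KD/2+\Sigma\le\Lambda-1$, with $\Sigma$ as above. By the Cauchy--Schwarz inequality, $\sqrt{2KD}+4\sqrt\Sigma\le\sqrt{20(\Lambda-1)}$. Also $\min\{K,\beta_1\}\le\Lambda-1$. Since $(1+\sqrt{20})^2<30$, Lem.~\ref{lem:hardy} gives $\frac1N\sum_i\calI_i\le30\Lambda$. Now apply Lem.~\ref{lem:info}.

\subsubsection{Privacy of DP-Split}
Fix $n\ne i$ and consider the blocks that contain a group of worker $i$. The parent of such a block is again such a block. The view of $i$ is a function of its own sample and coins, the noisy totals of these blocks, and the running sums that $i$ relays. Given the earlier totals, the current models of these blocks are fixed.

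If $i$ relays a running sum, then that sum and the total are equivalent to two sums over disjoint sets of workers. Each has its own $\Nor(0,\frac T{2b_k}\Id)$ noise. Otherwise $i$ sees only the total. A step of block $A$ therefore costs at most $b_k/T$ if $n\in\bigcup_{m\in A}S_m$, and it costs nothing otherwise.

At most one block of each level uses $x_n$. If it also contains a group of $i$, then $d(n,i)\le|A|\le\min\{2^k,M\}$. Let $k_0$ be the lowest level with $d(n,i)\le\min\{2^{k_0},M\}$. The total cost is at most $\sum_{k\ge k_0}b_k=e_{k_0}\le\epsilon_{d(n,i)}$.

\subsubsection{Accuracy of DP-Split}
Capping the budgets at $v/K$ does not change $\Lambda$. Group the terms of (\ref{eq:Lambda}) by $2^k\le d<2^{k+1}$, and use $\epsilon_d\le e_k=\sum_{l\ge k}b_l$. This gives
\begin{align*}
\Lambda-1&\le4\sum_k\min\{K2^k,K^24^ke_k/v\}\\
&\le4\sum_k\sum_{l\ge k}\min\{K2^k,K^24^kb_l/v\}\\
&\le4\sum_l\sum_{k\le l}2^{k-l}\Lambda_l\le8\bar\Lambda.
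\end{align*}
For $\Lambda\ge2$, we obtain $\bar\Lambda\ge\Lambda/16$.

The models along a chain $A_L\supseteq\cdots\supseteq A_0$ follow Lem.~\ref{lem:gd}. All sums below are over the levels with $b_k>0$. Let $n_k=K|A_k|\ge K2^{k-1}$. The vector $a_k$ equals $\tau_k/n_k$ on the $n_k$ workers used by $A_k$, and $s_k^2=\tau_k^2/(n_k^2b_k)$. By (\ref{eq:levels}), $\sum_k\tau_k^2/\Lambda_k=1$. Therefore
\[
\|a\|_1=\sqrt{\bar\Lambda},\qquad v\sum_ks_k^2\le4\sum_k\tau_k^2/\Lambda_k=4.
\]
Put $c_k=\tau_k/\sqrt{K2^k}$, so that $\sum_kc_k^2\le1$. Since the blocks are nested,
\[
\|a\|_2^2=\sum_{k,l}\frac{\tau_k\tau_l}{\max\{n_k,n_l\}}\le2\sum_{k,l}2^{-|k-l|/2}c_kc_l\le12.
\]
The last step holds because the symmetric matrix $(2^{-|k-l|/2})$ has row sums below $6$. As $T\ge\bar\Lambda^2$, Lem.~\ref{lem:gd} gives risk at most $30/\sqrt{\bar\Lambda}\le120/\sqrt\Lambda$. The mean estimator is unbiased, with squared error at most $(\|a\|_2^2+v\sum_ks_k^2)/\|a\|_1^2\le16/\bar\Lambda\le256/\Lambda$. $\blacksquare$

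\subsection{Proof of Thm.~\ref{thm:price}}\label{app:price}
\subsubsection{Part (a)}
For an admissible family, let $J=(1)\oplus\bigoplus_{B\text{ at }i}J_B$, where the first block belongs to worker $i$. Then $\calI_i=\one^\top J\one$. Put $a_n=|(J\one)_n|/\sqrt{\calI_i}$. The Cauchy--Schwarz inequality gives $a_n\le\sqrt{J(n,n)}$, and $J^2\preceq J$ gives $\|a\|_2\le1$. Also $\|a\|_1^2\ge\calI_i$. Hence $\calI_i\le\Gamma_i$, and Lem.~\ref{lem:info} gives the lower bounds.

Without cut workers there is a single cluster, which can collect all samples by Lem.~\ref{lem:tree}. For each $i$, it takes $a$ attaining $\Gamma_i$ and sends worker $i$ alone the vector $(\sum_na_nx_n+z)/\|a\|_1$, with fresh $z\sim\Nor(0,\Id/v)$. The cost is $va_n^2/2\le\epsilon_{n,i}$, and the squared error is at most $2/\Gamma_i$. For convex learning, it runs one phase of Lem.~\ref{lem:gd} with weights $a$, $s^2=1/v$, and $T\ge9\Gamma_i^2$. The cost is the same, and the risk is at most $4/\sqrt{\Gamma_i}$.

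\subsubsection{Part (b)}
Take $a$ attaining $\Gamma_i$. From each end of the string, start a running sum with independent $\Nor(0,\Id/v)$ noise. Each sum collects $a_nx_n$ from the workers on its side of $i$ and ends at $i$. A relay is no farther than $i$ from any worker whose sample is in the sum that it sees, so the policy is obeyed. Worker $i$ adds the two sums and $a_ix_i$, and divides by $\|a\|_1$. The squared error is at most $3/\Gamma_i$.

At most $2K$ workers lie at any given distance from $i$. For $2^k\le M$, let $U_k$ contain those at a distance in $[2^k,2^{k+1})$. The two constraints on $a$ give
\begin{align*}
\Big(\sum_{n\in U_k}a_n\Big)^2&\le4\min\{K2^k,4^k\beta_{2^k}\}\\
&\le16\sum_{2^{k-1}<d\le2^k}\min\{K,d\beta_d\}.
\end{align*}
The sets $\{i\}$ and $U_k$ partition the workers into at most $L+2$ parts. The Cauchy--Schwarz inequality gives $\Gamma_i\le16(L+2)\Lambda$.

\subsubsection{Part (c)}
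At least $K$ workers lie at each distance $d\le\lceil M/2\rceil$ from $i$. Take $a_i=0$ and $a_n=\sqrt\gamma/(Kd(n,i))$ for $n\ne i$. Then $\|a\|_2^2\le\gamma\pi^2/3\le1$, so $\Gamma_i\ge\gamma\ln^2(M/2)$.

Lem.~\ref{lem:hardy} with $D=0$ gives $\frac1N\sum_i\calI_i\le(16+o(1))\gamma\ln M$. The lower bound in (\ref{eq:sharp}) follows from (\ref{eq:vt}) with $\lambda=(\ln M)^{-1/4}$ and Jensen's inequality. We now construct a matching protocol.

\textbf{Protocol:} Let $g_1=0$ and $g_r=\sqrt{\gamma(r^{-2}-(r+1)^{-2})}$ for $r\ge2$. Let $\bar x_m=K^{-1}\sum_{n\in S_m}x_n$. Master $1$ draws independent vectors $z_1,\ldots,z_{2M}\sim\Nor(0,\Id/v)$. Master $j$ forms
\[
Y_{k,j}=z_k+\sum_{m\le j}g_{k-m+1}\bar x_m,\qquad j\le k\le2M,
\]
and sends these vectors to the workers $i$ with $\lceil i/K\rceil=j$. Worker $Kj$ drops $Y_{j,j}$ and forwards the others to master $j+1$, which adds its own terms. The mirror image of this procedure runs from right to left with independent noise.

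\textbf{Privacy:} Let $j=\lceil i/K\rceil$, and let $n\in S_m\setminus\{i\}$ with $m\le j$. Then $d=d(n,i)=j-m+1$. The left-to-right messages cost at most
\[
\frac v{2K^2}\sum_{r\ge d}g_r^2=\epsilon_{\max\{d,2\}}.
\]
If $d(n,i)\ge2$, only one direction carries $x_n$ to $i$. If $d(n,i)=1$, the two directions together cost at most $2\epsilon_2\le\epsilon_1$.

\textbf{Accuracy:} Put $t=k-j+1$ and $G_t=\sum_{r=t}^{t+j-1}g_r$, so that $\E Y_{k,j}=G_t\mu$. Worker $i$ adds $\sum_tG_tY_{t+j-1,j}$ to its mirror counterpart. It divides by $\mathcal{G}_i$, the sum of $\sum_tG_t^2$ over the two directions. This estimator is unbiased, and the Gaussian noise contributes variance $\mathcal{G}_i$ to the numerator.

We have $g_r\le\sqrt{2\gamma}\,r^{-3/2}$, and so $G_t=O(t^{-1/2})$. In one direction, the coefficient of $\bar x_m$ in the numerator is $\sum_tG_tg_{t+j-m}=O(1/(j-m+1))$. These coefficients are square-summable, so sampling contributes variance $O(1)$. Hence $\mse_i\le(\mathcal{G}_i+O(1))/\mathcal{G}_i^2$.

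Also $g_r\sim\sqrt{2\gamma}\,r^{-3/2}$. As $j\to\infty$, we get $G_t^2=(8\gamma+o(1))/t$ uniformly for $\ln j\le t\le j/\ln j$. Thus $\sum_tG_t^2\ge(8-o(1))\gamma\ln j$. Every worker has $j\ge M/2$ in at least one direction, so every worker has $\mse_i=O(1/\ln M)$. All but an $o(1)$ fraction have $j\ge M/\ln M$ in both directions. For these, $\mathcal{G}_i\ge(16-o(1))\gamma\ln M$. Averaging proves (\ref{eq:sharp}). $\blacksquare$

\subsection{Proof of Thm.~\ref{thm:uniform}}\label{app:uniform}
\subsubsection{Lower bounds}
For an admissible family, (\ref{eq:c2}), (\ref{eq:c3}), and the triangle inequality give
\[
\sqrt{\one^\top J_B\one}\le p_B\sqrt\kappa+\sqrt{\textstyle\sum_{B'}\one^\top J_{B'}\one}.
\]
By induction, $\one^\top J_B\one\le\kappa\nu_B^2$, and so $\calI_i\le\Xi_i$. Lem.~\ref{lem:info} gives the bound on the risk. The bound on the squared error is trivial for $\Xi_i\le144$. Otherwise, use (\ref{eq:vt}) with $\lambda=\Xi_i^{-1/4}$ and note that $2+\pi^2<12$.

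\subsubsection{Upper bounds}
By induction on (\ref{eq:relay}), $W_B=\sum_{n\in B}h_B(n)g_n+z_B$, where
\[
0\le h_B(n)\le\sqrt\kappa,\qquad\sum_nh_B(n)=\sqrt\kappa\,\nu_B,
\]
and $z_B\sim\Nor(0,(T/v)\Id)$. The noise $z_B$ is generated inside $B$, so disjoint branches have independent noise. One release of $W_B$ costs at most $\kappa v/(2T)=\epsilon/T$. Communication inside clusters reveals nothing, by Lem.~\ref{lem:tree}.

For mean estimation, worker $i$ sees one message from each of its branches, and only one of them involves $x_n$. The policy is therefore obeyed. The estimator is unbiased, with squared error at most
\[
\frac{1+\kappa\sum_{B\text{ at }i}\nu_B^2(1+\|h_B\|_2^2)}{\Xi_i^2}\le\frac{1+N\kappa}{\Xi_i}.
\]

For convex learning, the output $0$ suffices if $\kappa\nu_r^2<1$. Otherwise, run DP-Relay, and fix one step together with the current model. Worker $i$ sees $g$ and the messages $W_B$ of its branches that do not contain $r$.

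\textbf{Case 1 ($n$ lies in one of these branches $B$):} Everything else that $i$ sees in this step is computed from $W_B$, the other samples, and independent noise. The cost is at most $\epsilon/T$.

\textbf{Case 2 ($n$ lies in none of them):} Then $i\ne r$, and these messages do not involve $x_n$. Condition on all noise except that of worker $r$. The coefficient of $g_n$ in $g$ is at most $\sqrt\kappa$, so the cost is again at most $\epsilon/T$.

Composition over the $T$ steps shows that the policy is obeyed. Lem.~\ref{lem:gd} applies with one phase, $\|a\|_1=\sqrt\kappa\,\nu_r$, $\|a\|_2^2\le N\kappa\le1$, and $vs^2=2$. With the chosen $T$, the risk is at most $4/(\sqrt\kappa\,\nu_r)\le6/\sqrt{\Xi_r}\le6/\sqrt{\Xi_i}$ for every $i$. $\blacksquare$

\end{document}
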